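\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\begin{center}
{\LARGE\bf When Is a Forest a Smoother?}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Forest guided smoothing replaces a random forest by a local linear smoother with a spatially varying bandwidth matrix. We determine how much accuracy this can cost. For every honest forest with axis-parallel splits we construct bandwidth matrices, from the partitions alone, such that the smoother is consistent whenever the forest is. If the forest has risk $R\le(\log n)^{-4d}$, the smoother has risk at most $C\sqrt R$. We assume nothing about the splitting rule or the smoothness of the regression function. For $d\ge3$ the square root cannot be improved, even by an oracle choice of bandwidth matrices. For translation invariant forests only a constant factor is lost. Oblique forests can attain a dimension-free rate where the smoother suffers from the curse of dimensionality.
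\end{abstract}

\section{Introduction}

A random forest averages nearby responses, but its notion of nearness is hard to describe. Verdinelli and Wasserman (2021) proposed replacing the forest by a local linear smoother whose bandwidth matrix is read off from the forest. This forest guided smoother (FGS) comes with local slopes and standard errors. In their examples the two fits were close. They ended by asking when a complex predictor can be approximated by a spatially varying local smoother.

We answer this question for honest forests in fixed dimension. Suppose that a forest with axis-parallel splits has risk $R$. With suitable bandwidth matrices, the FGS has risk at most
$$
C\sqrt R\ \ \text{ if } R\le(\log n)^{-4d},\qquad\qquad CR^{1/(d+2)}\ \ \text{ always}.
$$
This holds for every splitting rule, every depth, every number of trees and every bounded regression function. The first bound is sharp for $d\geq3$. We also show that the loss disappears for translation invariant forests, and that it can be much larger when the splits are oblique.

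There are two obstacles. First, the biases of different trees can cancel. This is the source of the square root. Second, a forest can be consistent when its leaves hold a bounded number of points. A window that fits inside a leaf is then too small, so the smoother must average over a region that no tree has endorsed. We show that this can be done in any direction in which the trees disagree about the scale.

\bigskip

{\bf Related Work.}
Local linear fits with forest weights were studied by Bloniarz et al.\ (2016), Plumb et al.\ (2018) and Friedberg et al.\ (2020). These methods keep the forest weights, whereas the FGS reduces them to one matrix at each point. Other surrogates include single trees (Vidal and Schiffer 2020), spectral approximations (Vu and Watson 2026) and local fits guided by a teacher model (Craig et al.\ 2026). We know of no earlier bound on the risk of a kernel smoother in terms of the risk of an arbitrary forest.

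Several facts about particular forests anticipate our results. Lin and Jeon (2006) bounded the variance of a forest from below, up to a logarithmic factor, in terms of its leaf size. Arlot and Genuer (2014) and Mourtada et al.\ (2020) showed that averaging can square the approximation error of purely random trees. Scornet (2016) and O'Reilly and Tran (2020) computed the kernels of specific data-independent forests. Like Vu and Watson (2026), we view a forest as an average of projections. Our stretching argument uses a square function for differences of averages, a standard tool in ergodic theory (Jones et al.\ 1998).

\bigskip

{\bf Paper Outline.}
Section 2 defines the estimators and the bandwidth matrices. Section 3 compares their risks. Section 4 treats translation invariant forests. Section 5 gives two examples that show the limits of the method, and Section 6 lists some open questions. All proofs are in the appendix.

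\section{Forests and Smoothers}

Let $D_1$ and $D_2$ be independent iid samples of size $n$ from the law of $(X,Y)$. Write $D_2=\{(X_i,Y_i)\}$, let $P$ be the law of $X$ and let $\mu(x)=\E[Y|X=x]$. We use two assumptions.

\smallskip
(A1) $X$ has a density $p$ on $[0,1]^d$ with $0<\underline p\le p\le\overline p$.

\smallskip
(A2) $|\mu|\le1$ and $0<\underline\sigma^2\le{\rm Var}(Y|X=x)\le\overline\sigma^2$.

\smallskip
\noindent The positive constants $c$ and $C$ depend only on $d$ and on these bounds. We take $n\ge\max(3,2\overline p)$. We write $|A|$ for the volume of a set, $|H|$ for the determinant of a matrix and $\mu_A=\E[Y|X\in A]$.

\subsection{The Estimators}

Any algorithm may be applied to $D_1$ to produce $B$ trees. Each tree partitions the cube into finitely many axis-parallel boxes, called leaves. Let $A_b(x)$ be the leaf of tree $b$ that contains $x$. Let $\overline Y_b(x)$ be the mean of the responses from $D_2$ in that leaf, with $\overline Y_b(x)=0$ if the leaf is empty. The honest forest is
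$$
\hat\mu_{RF}(x)=\frac1B\sum_{b=1}^B\overline Y_b(x).
$$
For deep trees it is more natural to average over the nonempty leaves only. We call this version $\tilde\mu_{RF}$, and set it to 0 if all the leaves at $x$ are empty.

Let $K(t)\propto(1-\|t\|^2)_+$ be the Epanechnikov density. Given symmetric positive definite matrices $H_x$, the smoother $\hat\mu_H(x)$ is the intercept that minimizes
$$
\sum_i\bigl(Y_i-\beta_0-\beta^T(X_i-x)\bigr)^2K\bigl(H_x^{-1}(X_i-x)\bigr),
$$
truncated to $[-1,1]$. We set $\hat\mu_H(x)=0$ if the minimizer is not unique. We also allow $H_x=0$, which gives $\hat\mu_H(x)=0$. The {\em window} at $x$ is the ellipsoid $\{x+H_xt:\|t\|\le1\}$. The matrices are {\em admissible} if they are independent of $D_2$ and every window lies in the cube.

The risk of an estimator is $R(\hat\mu)=\E\int(\hat\mu-\mu)^2dP$. Unless we say otherwise, it is conditional on $D_1$ and on the trees.

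\subsection{The Bandwidth Matrices}

Verdinelli and Wasserman (2021) take $H_x^2$ to be the second moment matrix of the forest weights around $x$. This does not work in general. Suppose that $\mu(x)=I(x_1>1/2)$ and that every tree makes the single correct split. The forest has risk $O(1/n)$, but the windows near the jump straddle it and do not shrink. We use a different rule.

Call a leaf {\em regular} if its volume is at least $1/n$. Let $\cU$ be the set of points at which fewer than $B/2$ trees have a regular leaf, and put $H_x=0$ on $\cU$. Fix $\gamma\in[0,1/2]$. If $\gamma>0$, let $r=\lceil\log_2(1/\gamma)\rceil$ and $r'=(d+1)r$. For $x\notin\cU$ we apply three steps to the trees whose leaf at $x$ is regular. We ignore the null set of points on leaf boundaries.

\begin{enumerate}
\item {\em Center.} The {\em level} $m_{bj}$ is the smallest integer $m$ such that $2^{-m}$ is at most the distance from $x_j$ to the nearer end of the $j$th side of $A_b(x)$. Tree $b$ proposes $H_b={\rm diag}(2^{-m_{b1}},\ldots,2^{-m_{bd}})$.
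\item {\em Stretch.} A level $m$ is {\em rare} in direction $j$ if fewer than $\gamma B$ of these trees have $m_{bj}=m$. If tree $b$ has a rare level, take the first such direction $j$ and multiply the $j$th entry of $H_b$ by $2^{r'}$, unless the window would then leave the cube.
\item {\em Select.} Keep the $\lceil B/4\rceil$ proposals with the largest determinants. Let $H_x$ be one of them, chosen uniformly at random.
\end{enumerate}

Nothing is stretched when $\gamma=0$. One random ordering of the trees can be used to carry out step 3 at all $x$, and the risk is averaged over this ordering. The reason for step 2 is that the local averages of a bounded function change appreciably at only a few scales. If the trees spread their levels over many scales, most of those levels do not mark a feature of $\mu$.

To choose $\gamma$, define
$$
W(x,u)=\frac1B\sum_{b:\,A_b(x)\text{ regular}}\frac{I(u\in A_b(x))}{|A_b(x)|},\qquad
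V=\frac1n\iint W(x,u)^2\,du\,dx .
$$
Note that $V\le1$. We take $\gamma=0$ if $V\log^{2d}n\le V^{1/(d+2)}$, and $\gamma=\frac12V^{1/(d+1)}$ otherwise. The resulting matrices are admissible and depend only on the partitions.

\section{Comparing the Risks}

\subsection{The Square Root Law}

Let $\delta=\int_\cU\mu^2dP$.

\begin{theorem}\label{thm:main}
Assume (A1) and (A2), and let $R=R(\hat\mu_{RF})$. The smoother of Section 2.2 satisfies
$$
R(\hat\mu_H)\le C\Bigl(\sqrt R+\min\bigl\{R\log^{2d}n,\ R^{1/(d+2)}\bigr\}\Bigr).
$$
The same bound holds for $R=R(\tilde\mu_{RF})$, with $C\delta$ added on the right.
\end{theorem}

The bound is concave in $R$, so it also holds for the unconditional risks. The extra term for $\tilde\mu_{RF}$ is zero if, at every point, at least half of the leaves are regular. This allows leaves that hold a bounded number of observations. By the triangle inequality, the theorem also bounds the mean squared distance between the smoother and the forest.

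\subsection{Bias and Variance}

Theorem \ref{thm:main} follows from a more informative statement. Define
$$
\cE_0=\frac1B\sum_b\sum_A\int_A(\mu-\mu_A)^2dP,\qquad
\cE_1=\frac1B\sum_b\sum_A\ \min_{\ell\text{ affine}}\int_A(\mu-\ell)^2dP,
$$
where $A$ runs over the regular leaves of tree $b$. These are the average approximation errors of the trees with constant and with linear fits in the leaves. Clearly $\cE_1\le\cE_0$.

\begin{theorem}\label{thm:bv}
Assume (A1) and (A2).
\begin{enumerate}
\item[(a)] If $\gamma=0$ then $R(\hat\mu_H)\le C(\cE_1+V\log^{2d}n+\delta)$.
\item[(b)] If $\gamma=\frac12V^{1/(d+1)}$ then $R(\hat\mu_H)\le C(\cE_0+V^{1/(d+2)}+\delta)$.
\item[(c)] $R(\hat\mu_{RF})\ge c(\cE_0^2+\delta^2+V)$ and $R(\tilde\mu_{RF})\ge c(\cE_0^2+V)$.
\end{enumerate}
\end{theorem}

Part (a) says that the smoother has the bias of the trees and, up to logarithms, the variance of the forest. Part (c) says that averaging can at most square the approximation error of the trees.

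\bigskip

{\bf Remark:}
Many risk bounds for forests use Jensen's inequality to replace the bias of the forest by that of its trees. By part (a), such bounds pass to the smoother with only a logarithmic loss.

\subsection{Forests That Are Not Honest}

Parts (a) and (b) involve only the partitions. Hence they also apply when the forest computes its leaf means from the data that chose the splits, as Breiman's forest does.

\begin{corollary}\label{cor}
Assume (A1), (A2) and $|Y|\le1$. Let $\check\mu_{RF}$ be a forest in which each tree has at most $M$ leaves. Suppose that each tree takes its splits and its leaf means from a random subsample of $D_1$ of size $s\ge2$, or from a bootstrap sample with $s=n$. Then the unconditional risks satisfy
$$
R(\hat\mu_H)\le C\left(R(\check\mu_{RF})+\frac{M\log s}{s}\right)^{1/2}+C\,\frac{M\log^{2d}n}{n}.
$$
\end{corollary}

\section{Translation Invariant Forests}

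Now we describe a class of forests for which only a constant factor is lost. To avoid boundary effects, let $X$ be uniform on the torus $\mathbb R^d/\mathbb Z^d$. The splits may be oblique.

\smallskip
(A3) The trees are iid and independent of $D_2$, and their law is invariant under translations. The leaves are convex with diameter at most $\sqrt d$. The leaf containing the origin is regular with probability at least $1/2$.

\smallskip
Let $\Sigma$ be the covariance matrix of the uniform distribution on the leaf containing the origin, conditional on that leaf being regular. Let $G$ be a positive definite solution of
\begin{equation}\label{eq:G}
G=4d\ \E\left[\frac{\Sigma}{1+{\rm tr}(G^{-1}\Sigma)}\right].
\end{equation}
This is a second moment rule in which unusually long leaves are downweighted. It is a version of the M-estimator of scatter of Maronna (1976).

\begin{theorem}\label{thm:stat}
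Assume (A2) and (A3). Equation (\ref{eq:G}) has a solution, and the constant bandwidth matrix $H=G^{1/2}/(5d)$ satisfies
$$
R(\hat\mu_H)\le C\min\{R(\hat\mu_{RF}),R(\tilde\mu_{RF})\},
$$
where the risks of the forests are averaged over the trees.
\end{theorem}

Thus a single ellipsoid matches the forest for all regression functions at once, including any gain that comes from cancellation of bias.

\section{Examples}

In both examples $X$ is uniform on the cube, $Y=\mu(X)+N(0,1)$ and $n$ is large. The lower bounds hold for all admissible bandwidth matrices. These need not be diagonal, and they may be chosen at each $x$ with full knowledge of $\mu$.

\subsection{The Square Root Is Sharp}

Let $d\ge3$, $L=\lceil n^{1/8}\rceil$, $\epsilon=1/L$ and $N=2\lceil n^{3/8}\rceil$. Divide the third axis into layers $l=0,\ldots,L-1$ with midpoints $z_l=(l+\frac12)\epsilon$. Let $F(z)=\cos\pi z$ and $\rho(t)=(-1)^{\lfloor Nt\rfloor}$. For $x$ in layer $l$, put
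$$
f(x)=F(z_l)+\frac\epsilon4F'(z_l)(-1)^l\bigl(\rho(x_1)+\rho(x_2)\bigr),\qquad \mu=\frac12+\frac f8 .
$$
The forest has two trees. Tree $j\in\{1,2\}$ cuts axis $j$ into $N$ equal strips. Within each strip it joins layer $l$ to layer $l+(-1)^l\rho(x_j)$, when that layer exists. Each leaf is the intersection of a strip with a pair of layers or with an unpaired end layer.

\begin{theorem}\label{thm:sharp}
This forest has $R(\hat\mu_{RF})\le Cn^{-1/2}$. Every admissible choice of bandwidth matrices has $R(\hat\mu_H)\ge cn^{-1/4}$.
\end{theorem}

Each tree ignores one of the two fine oscillations and exaggerates the other, and their average is right to second order. An ellipsoid has to resolve both oscillations at once.

\subsection{Oblique Splits}

Let $d=2k+1\ge7$. Write $x=(v,w,z)$ with $v,w\in[0,1]^k$, and let $Q(x)=z-v^Tw$. Draw a skew-symmetric $k\times k$ matrix $S$ with independent uniform $[-1,1]$ entries above the diagonal. Given $\eta>0$, the corresponding oblique tree has leaves
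$$
\bigl\{x\in[0,1]^d:\ w-Sv\in\beta+[0,\eta)^k,\ \ z-v^T\beta\in\zeta+[0,\eta)\bigr\},
\qquad \beta\in\eta\mathbb Z^k,\ \zeta\in\eta\mathbb Z .
$$
Let $\tilde\mu_{RF}$ be the infinite forest, which averages over all $S$ whose leaf is nonempty. Let $R_0$ denote the risk integrated over $[1/4,3/4]^d$ only.

\begin{theorem}\label{thm:oblique}
Let $\mu=g\circ Q$ where $g:\mathbb R\to[-1,1]$ is 1-Lipschitz. If $\eta\le\min\{1/8,n^{-1/(k+1)}\}$ then
$$
R_0(\tilde\mu_{RF})\le C\Bigl(\eta^2+\frac1{n\eta^2}\Bigr).
$$
For each large $n$ there is such a $g$ for which every admissible choice of bandwidth matrices has $R_0(\hat\mu_H)\ge cn^{-4/(d+5)}$.
\end{theorem}

With $\eta=n^{-1/4}$ the forest attains the rate $n^{-1/2}$ for every such $d$. Hence no bound $CR^\alpha$ with $\alpha$ independent of $d$ holds for $\tilde\mu_{RF}$ when the splits are oblique. For this $\eta$ and $d>7$, most leaves are empty. If we want leaves with volume of order $1/n$, we can take $\eta=n^{-1/(k+1)}$. The forest then has rate $n^{-4/(d+1)}$, which still beats every smoother.

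The level sets of $Q$ are curved but contain many flat pieces, and the forest averages over their union. Ruled quadrics are a familiar obstruction of the same kind in Kakeya problems.

\section{Discussion}

In fixed dimension, an accurate honest forest with axis-parallel splits is always close to a local linear smoother. The smoother keeps the variance reduction of the forest, up to logarithms. What it can lose is the cancellation of bias between trees, and Theorems \ref{thm:main} and \ref{thm:sharp} identify the worst case.

Some questions remain. We do not know the best exponent when $d\le2$. We do not claim that $1/(d+2)$ is the best exponent for forests that converge at logarithmic rates. Our lower bounds do not cover windows that are cut off by the boundary of the support. Finally, our constants grow at least exponentially with $d$, so the results say nothing about problems in which $d$ grows with $n$.

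\section*{References}
{\small
\begin{description}
\item Arlot, S. and Genuer, R. (2014). Analysis of purely random forests bias. arXiv:1407.3939.
\item Bloniarz, A., Talwalkar, A., Yu, B. and Wu, C. (2016). Supervised neighborhoods for distributed nonparametric regression. {\em AISTATS}.
\item Craig, E., Huang, Y. and Panigrahi, S. (2026). Interpretable AI with local distillation. arXiv:2608.23538.
\item Friedberg, R., Tibshirani, J., Athey, S. and Wager, S. (2020). Local linear forests. {\em J. Comput. Graph. Statist.}
\item Jones, R., Kaufman, R., Rosenblatt, J. and Wierdl, M. (1998). Oscillation in ergodic theory. {\em Ergodic Theory Dynam. Systems} 18.
\item Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. {\em J. Amer. Statist. Assoc.} 101.
\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\em Random Structures Algorithms} 30.
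\item Maronna, R. (1976). Robust M-estimators of multivariate location and scatter. {\em Ann. Statist.} 4.
\item Mourtada, J., Ga\"iffas, S. and Scornet, E. (2020). Minimax optimal rates for Mondrian trees and forests. {\em Ann. Statist.} 48.
\item O'Reilly, E. and Tran, N. (2020). Stochastic geometry to generalize the Mondrian process. arXiv:2002.00797.
\item Plumb, G., Molitor, D. and Talwalkar, A. (2018). Model agnostic supervised local explanations. {\em NeurIPS}.
\item Scornet, E. (2016). Random forests and kernel methods. {\em IEEE Trans. Inform. Theory} 62.
\item Stein, E. and Wainger, S. (2001). Oscillatory integrals related to Carleson's theorem. {\em Math. Res. Lett.} 8.
\item Verdinelli, I. and Wasserman, L. (2021). Forest guided smoothing. arXiv:2103.05092.
\item Vidal, T. and Schiffer, M. (2020). Born-again tree ensembles. {\em ICML}.
\item Vu, B. D. and Watson, D. S. (2026). Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.
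\item Wager, S. and Walther, G. (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.
\end{description}}

\section*{Appendix}

\subsection*{A.1 Three Lemmas}

Write $[y]$ for the truncation of $y$ to $[-1,1]$.

\begin{lemma}\label{lem:ll}
Let $H$ be a fixed positive definite matrix whose window at $x$ lies in the cube. There is a number $\overline\mu_H(x)$ such that
$$
\E\bigl(\hat\mu_H(x)-[\overline\mu_H(x)]\bigr)^2\le C\min\{1,(n|H|)^{-1}\}
$$
and, for every affine $\ell$,
$$
|\overline\mu_H(x)-\ell(x)|\le C\int K(t)\,|\mu-\ell|(x+Ht)\,dt .
$$
If $X$ is uniform then $\overline\mu_H(x)=\int K(t)\mu(x+Ht)\,dt$.
\end{lemma}

{\sc Proof.}
Let $t_i=H^{-1}(X_i-x)$, $z_i=(1,t_i^T)^T$ and $K_i=K(t_i)/|H|$. By (A1), $\Gamma=\E[K_1z_1z_1^T]\succeq cI$. Let $\beta^*=\Gamma^{-1}\E[K_1z_1Y_1]$ and let $\overline\mu_H(x)$ be its first entry. This number is linear in $\mu$, reproduces affine functions, and is bounded by $C\int K(t)|\mu(x+Ht)|dt$. That gives the second claim. For uniform $X$ the matrix $\Gamma$ is diagonal, which gives the third.

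Put $\hat\Gamma=n^{-1}\sum_iK_iz_iz_i^T$ and $\Delta=n^{-1}\sum_iK_iz_i(Y_i-z_i^T\beta^*)$. Then $\E\Delta=0$, and the entries of $\hat\Gamma$ and $\Delta$ have variances at most $C/(n|H|)$. By Chebyshev's inequality, $\hat\Gamma\succeq cI/2$ outside an event of probability $C/(n|H|)$. On that exceptional event the error is at most 2. Otherwise the fitted coefficients differ from $\beta^*$ by $\hat\Gamma^{-1}\Delta$. $\Box$

\bigskip

A leaf has {\em shape} $k\in\{0,1,\ldots\}^d$ if its $j$th side has length in $(2^{-k_j-1},2^{-k_j}]$ for each $j$. Let $|k|=\sum_jk_j$. Let $\nu_k(x)$ be the fraction of the $B$ trees whose leaf at $x$ is regular and has shape $k$. Given $\lambda>0$, a regular leaf $A$ of shape $k$ is {\em popular} if $\nu_k(x)\ge\lambda$ for some $x\in A$.

\begin{lemma}\label{lem:pop}
The average number of popular leaves per tree is at most $CnV/\lambda$.
\end{lemma}

{\sc Proof.}
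Write $W=\sum_kW_k$ according to shape. The function $W_k(x,\cdot)$ has integral $\nu_k(x)$ and is supported on a box of volume $2^{d-|k|}$. Since $W^2\ge\sum_kW_k^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:nu}
\sum_k2^{|k|}\int\nu_k^2\le2^dnV.
\end{equation}
Fix $k$ and tile $\mathbb R^d$ by boxes $T$ with sides $2^{-k_j}$. Let $n_k(T)$ be the average number, per tree, of regular leaves of shape $k$ that meet $T$. Each such leaf has volume at least $2^{-d}|T|$ and lies in the concentric box $T^*$ with tripled sides. So $n_k(T)\le2^d|T|^{-1}\int_{T^*}\nu_k$. By Cauchy--Schwarz and the bounded overlap of the $T^*$,
$$
\sum_Tn_k(T)^2\le36^d\,2^{|k|}\int\nu_k^2 .
$$
A popular leaf of shape $k$ meets some $T$ with $n_k(T)\ge\lambda$. The average number of such leaves is therefore at most $\lambda^{-1}\sum_Tn_k(T)^2$. Now sum over $k$ and use (\ref{eq:nu}). $\Box$

\bigskip

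Let $\cM_j$ be the centered Hardy--Littlewood maximal operator in coordinate $j$, and let $\cM=\cM_1\cdots\cM_d$. These operators are bounded on $L^2(\mathbb R^d)$. The average of $|g|$ over any axis-parallel box centered at $x$ is at most $\cM g(x)$, and $|g|\le\cM g$ almost everywhere. For a box $I$ in the cube, let
$$
\omega(x,I)=\frac1{|I|}\int_I|\mu(u)-\mu(x)|\,du .
$$

\begin{lemma}\label{lem:stretch}
For each integer $r'\ge1$ there are functions $J_{j,m}\ge0$, for $1\le j\le d$ and $m\in\mathbb Z$, with $\sum_{j,m}\int J_{j,m}^2\le Cr'$ and the following property. Let $I$ be a box centered at $x$ whose $j$th half-width is $2^{-m}$. Let $I'\subset[0,1]^d$ be obtained by multiplying that half-width by $2^{r'}$. Then
$$
\omega(x,I')\le\omega(x,I)+J_{j,m}(x).
$$
\end{lemma}

{\sc Proof.}
Let $\chi_y$ be the indicator of $\{u\in[0,1]^d:\mu(u)>y\}$. Since $|\mu(u)-\mu(x)|=\int_{-1}^1|\chi_y(u)-\chi_y(x)|\,dy$ and $\chi_y$ takes only the values 0 and 1,
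$$
\omega(x,I)=\int_{-1}^1\Bigl|\frac1{|I|}\int_I\chi_y-\chi_y(x)\Bigr|\,dy .
$$
Let $T_{j,m}$ be the operator that averages coordinate $j$ over a centered interval of half-width $2^{-m}$, and let $D_{j,m}=T_{j,m-r'}-T_{j,m}$. The averages of $\chi_y$ over $I'$ and $I$ differ by an average of $D_{j,m}\chi_y$ over the other coordinates. So the stated inequality holds with
$$
J_{j,m}=\int_{-1}^1\Bigl(\prod_{i\ne j}\cM_i\Bigr)|D_{j,m}\chi_y|\ dy .
$$
The Fourier multiplier of $D_{j,m}$ is ${\rm sinc}(2^{r'-m}\xi_j)-{\rm sinc}(2^{-m}\xi_j)$, where ${\rm sinc}\,t=\sin(t)/t$. Now ${\rm sinc}\,t$ differs from $I(|t|\le1)$ by at most $\min(|t|,1/|t|)$. Hence the squared multipliers sum over $m$ to at most $Cr'$. By Plancherel's theorem, $\sum_m\|D_{j,m}\chi_y\|_2^2\le Cr'$. The maximal inequality and Cauchy--Schwarz in $y$ finish the proof. $\Box$

\subsection*{A.2 Proof of Theorem \ref{thm:bv}}

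The set $\cU$ contributes $\delta$ to the risk of the smoother. If $V=0$ then $\cU$ is the whole cube, so we assume $V>0$ in parts (a) and (b).

For $x\notin\cU$, let $H_b$ be the proposal of tree $b$ after step 2. Let $I_b$ and $I_b'$ be the boxes centered at $x$ whose half-widths are the entries of the proposal before and after step 2. Define the {\em cost} $c_b(x)=\min\{1,(n|H_b|)^{-1}\}$. By Lemma \ref{lem:ll}, the mean squared error at $x$ of proposal $b$ is at most $C(\alpha_b(x)^2+c_b(x))$, where
$$
\alpha_b(x)=\inf_{\ell\text{ affine}}\Bigl\{|\mu(x)-\ell(x)|+\frac1{|I'_b|}\int_{I'_b}|\mu-\ell|\Bigr\}.
$$
Each tree is selected with probability at most $4/B$, and step 3 keeps the trees of smallest cost. So if $G_x$ is any set of at least $B/4$ trees with regular leaves at $x$, then
\begin{equation}\label{eq:master}
\E(\hat\mu_H(x)-\mu(x))^2\le\frac CB\sum_{b:\,A_b(x)\text{ regular}}\alpha_b(x)^2+\frac CB\sum_{b\in G_x}c_b(x).
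\end{equation}
By (A1) we may integrate this with respect to Lebesgue measure.

\smallskip
{\em The cost of a leaf.}
Let $x$ be uniform on a regular leaf $A$. Its distances to the nearer ends of the sides, divided by half the side lengths, are independent uniform variables $U_1,\ldots,U_d$ on $[0,1]$. Moreover $|H_b|\ge4^{-d}|A|\prod_jU_j$. Therefore
\begin{equation}\label{eq:phi}
\int_{A\setminus\cU}c_b\le|A|\,\varphi\Bigl(\frac1{n|A|}\Bigr),\qquad
\varphi(t)=\E\min\Bigl\{1,\frac{4^dt}{\prod_jU_j}\Bigr\}.
\end{equation}
The function $\varphi$ is concave and nondecreasing, with $\varphi(0)=0$. Since $\prod_jU_j$ has density $\log^{d-1}(1/u)/(d-1)!$, we have $\varphi(t)\le Ct\log^d(e+1/t)$.

\bigskip
{\sc Part (a).}
Let $g_b$ be the residual of $\mu$ from its best affine fit on each regular leaf of tree $b$, and zero elsewhere. Here $I'_b=I_b$ lies in the closure of $A_b(x)$, so $\alpha_b\le2\cM g_b$ almost everywhere. The first term of (\ref{eq:master}) thus integrates to at most $C\cE_1$.

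A regular leaf has $|k|\le\log_2n$, so there are at most $(1+\log_2n)^d$ regular shapes. Take $\lambda=\frac14(1+\log_2n)^{-d}$. At any $x$, at most $B/4$ trees have a leaf that is regular but not popular. So we can let $G_x$ be the set of trees with a popular leaf. By (\ref{eq:phi}), the cost integrates to at most $Cn^{-1}\log^dn$ over each leaf. By Lemma \ref{lem:pop}, the second term of (\ref{eq:master}) integrates to at most $CV\log^{2d}n$.

\bigskip
{\sc Part (b).}
Now let $g_b=\mu-\mu_A$ on each regular leaf $A$, and zero elsewhere. Taking $\ell\equiv\mu(x)$ shows that $\alpha_b\le\omega(x,I_b')$. Also $\omega(x,I_b)\le2\cM g_b(x)$ almost everywhere. For each pair $(j,m)$, fewer than $\gamma B$ trees are stretched in direction $j$ from level $m$. By Lemma \ref{lem:stretch}, the first term of (\ref{eq:master}) is at most
$$
\frac CB\sum_b(\cM g_b(x))^2+C\gamma\sum_{j,m}J_{j,m}(x)^2 .
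$$
This integrates to at most $C(\cE_0+\gamma r)$.

Take $\lambda=\frac14(\gamma/r)^d$. Consider the trees with a regular leaf at $x$, and write $k$ for the shape of that leaf. Let $G_x$ consist of those that belong to one of the following four classes. For each class we bound the integral of $B^{-1}\sum_bc_b(x)$, with the sum taken over the class.

\begin{enumerate}
\item[(i)] {\em Shallow trees, for which $m_{bj}>k_j+r$ for some $j$.} Then $x_j$ is within $2^{-k_j-r}$ of an end of its side. This happens on at most a fraction $4d2^{-r}\le4d\gamma$ of each leaf. The contribution is at most $4d\gamma$.

\item[(ii)] {\em Trees that have a rare level but are not stretched.} The level $m$ in the chosen direction $j$ then satisfies $2^{-m}\le\min(x_j,1-x_j)<2^{r'-m}$. This leaves $r'$ values of $m$ for each $j$. Each rare level is used by fewer than $\gamma B$ trees. The contribution is at most $dr'\gamma$.

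\item[(iii)] {\em Trees that are stretched and not shallow.} Since $2^{-|k|}\ge1/n$, we have $n|H_b|\ge2^{r'-dr}=2^r$. The contribution is at most $\gamma$.

\item[(iv)] {\em Trees with a popular leaf.} Apply Jensen's inequality to (\ref{eq:phi}) with the weights $|A|/B$, which sum to at most one. By Lemma \ref{lem:pop}, the contribution is at most $\varphi(CV/\lambda)$. Since $V=(2\gamma)^{d+1}$, this is at most $\varphi(Cr^d\gamma)\le C\gamma r^{2d}$.
\end{enumerate}

It remains to check that $G_x$ has at least $B/4$ elements. A tree with a regular leaf that is in none of the classes is not shallow, has no rare level, and has an unpopular leaf. In each direction at most $1/\gamma$ levels are not rare. We always have $m_{bj}\ge k_j+1$, so for such a tree $m_{bj}-r\le k_j\le m_{bj}-1$. Hence these trees have at most $(r/\gamma)^d$ shapes. Each shape is used by fewer than $\lambda B$ of them. So there are at most $B/4$ such trees, while at least $B/2$ trees have regular leaves.

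Adding the bounds gives $R(\hat\mu_H)\le C(\cE_0+\gamma r^{2d}+\delta)$. Finally, $\gamma r^{2d}\le CV^{1/(d+2)}$.

\bigskip
{\sc Part (c).}
Let $q_A=1-(1-P(A))^n$ be the probability that the leaf $A$ is nonempty. Then $q_A\ge c$ for regular leaves, and $1-q_A\ge c$ for all other leaves. In what follows $\sum_A$ runs over all leaves of tree $b$.

For $x\in A$ we have $\E\overline Y_b(x)=q_A\mu_A$. Hence
$$
\int\mu\,(\mu-\E\hat\mu_{RF})\,dP=\frac1B\sum_b\sum_A\Bigl\{\int_A(\mu-\mu_A)^2dP+(1-q_A)P(A)\mu_A^2\Bigr\}.
$$
A leaf that is not regular contributes at least $c\int_A\mu^2dP$ to the sum. Each point of $\cU$ lies in such a leaf for more than half of the trees. So the right side is at least $c(\cE_0+\delta)$. The left side is at most $R(\hat\mu_{RF})^{1/2}$ by Cauchy--Schwarz.

For $\tilde\mu_{RF}$, let $D(x)\le1$ be the fraction of nonempty leaves at $x$, and put $Z=D(\tilde\mu_{RF}-\mu)$. Then
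\begin{equation}\label{eq:Z}
\E Z(x)=\frac1B\sum_bq_{A_b(x)}\bigl(\mu_{A_b(x)}-\mu(x)\bigr),\qquad R(\tilde\mu_{RF})\ge\int(\E Z)^2dP .
\end{equation}
It follows that
$$
R(\tilde\mu_{RF})^{1/2}\ge-\int\mu\,\E Z\,dP=\frac1B\sum_b\sum_Aq_A\int_A(\mu-\mu_A)^2dP\ge c\,\cE_0 .
$$

For the variance, write $\hat\mu_{RF}(x)=\sum_ia_i(x)Y_i$. The weights of $\tilde\mu_{RF}$ are $a_i/D\ge a_i$. So both forests have mean squared error at least $\underline\sigma^2n\,\E a_1(x)^2$ at $x$. If $N'\sim{\rm Binomial}(n-1,P(A))$ then $\E(1+N')^{-1}=q_A/(nP(A))$. Therefore
$$
\E[a_1(x)|X_1=u]=\frac1B\sum_b\frac{q_{A_b(x)}I(u\in A_b(x))}{nP(A_b(x))}\ge\frac cn\,W(x,u).
$$
By Jensen's inequality and (A1), both risks are at least $cV$. $\Box$

\subsection*{A.3 Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

By Theorem \ref{thm:bv}(a) and (b), our choice of $\gamma$ gives
\begin{equation}\label{eq:both}
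R(\hat\mu_H)\le C\bigl(\cE_0+\delta+\min\{V\log^{2d}n,\ V^{1/(d+2)}\}\bigr).
\end{equation}
Theorem \ref{thm:main} now follows from part (c).

For the corollary we use a uniform concentration argument of the kind found in Wager and Walther (2015). Fix a tree. With probability at least $1-C/s$, for all boxes $A$ at once, the averages of $I(X\in A)$ and $YI(X\in A)$ over the sample of that tree are within
$$
C\bigl\{(P(A)\log s/s)^{1/2}+\log s/s\bigr\}
$$
of their population values. To see this, apply Bernstein's inequality to the boxes with corners on a grid of mesh $1/s$. Any other box differs from one of these by a subset of $2d$ grid slabs of width $1/s$. For a bootstrap sample, apply the argument to $D_1$ and then again conditionally on $D_1$.

On this event, each leaf mean $\check\mu_A$ satisfies $P(A)(\check\mu_A-\mu_A)^2\le C\log s/s$. This is trivial when $P(A)\le C'\log s/s$, and for larger leaves it follows from the display. Let $\check\mu_b$ be the fitted tree and let $\Pi_b\mu$ equal $\mu_A$ on each leaf. With norms in $L^2(P)$, we get $\E\|\check\mu_b-\Pi_b\mu\|^2\le CM\log s/s$. Now
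$$
\cE_0\le\frac1B\sum_b\langle\mu,\mu-\Pi_b\mu\rangle\le\|\mu-\check\mu_{RF}\|+\frac1B\sum_b\|\check\mu_b-\Pi_b\mu\| .
$$
Also $V\le M/n$ by Jensen's inequality, and $\delta\le2\overline pM/n$ by Markov's inequality. Substitute into (\ref{eq:both}) and take expectations. $\Box$

\subsection*{A.4 Proof of Theorem \ref{thm:stat}}

{\em The matrix $G$.}
Regular leaves have bounded diameter and volume at least $1/n$. So $c_nI\preceq\Sigma\preceq dI$ for some $c_n>0$. The function
$$
G\mapsto\log|G|+4d\,\E\log\bigl(1+{\rm tr}(G^{-1}\Sigma)\bigr)
$$
tends to infinity if an eigenvalue of $G$ tends to $0$ or $\infty$. It therefore has a minimizer, and (\ref{eq:G}) is the first order condition. Any solution has $G\preceq4d^2I$. Hence the windows have radius at most $2/5$, and Lemma \ref{lem:ll} applies on the torus.

Put $T={\rm tr}(G^{-1}\Sigma)$. Multiplying (\ref{eq:G}) by $G^{-1}$ and taking the trace gives $\E[T/(1+T)]=1/4$. So $\E\min(1,T)\le1/2$. Let $\Lambda(\xi)=\E\min(1,\xi^T\Sigma\xi)$. If $\xi^TG\xi\le1$ then $\xi^T\Sigma\xi\le T$, and so
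$$
\Lambda(\xi)\le\tfrac12,\qquad \xi^TG\xi=4d\,\E\frac{\xi^T\Sigma\xi}{1+T}\le4d\,\Lambda(\xi).
$$
Since $\Lambda$ is nondecreasing along rays, $\min(1,\xi^TG\xi)\le4d\Lambda(\xi)$ for all $\xi$.

\smallskip
{\em Convex leaves.}
Let $\phi_A$ be the characteristic function of the uniform distribution on a convex set $A$ with covariance $\Sigma$. Let $\tau^2=\xi^T\Sigma\xi>0$. We claim that
\begin{equation}\label{eq:cf}
c\min(1,\tau^2)\le1-|\phi_A(\xi)|^2\le\min(1,\tau^2).
\end{equation}
We have $|\phi_A(\xi)|^2=\E\cos Z$ with $Z=\xi^T(U-U')$, where $U$ and $U'$ are independent and uniform on $A$. The upper bound follows from $1-\cos z\le z^2/2$.

A log-concave density on the line with variance $\tau^2$ is at most $1/\tau$ (Lov\'asz and Vempala 2007). So $Z$ has a symmetric unimodal density bounded by $1/\tau$, and $\P(|Z|\ge\tau/4)\ge1/2$. By unimodality, $Z$ is uniform on $[-Z^*,Z^*]$ given some variable $Z^*$. Thus
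$$
1-\E\cos Z=\E(1-{\rm sinc}\,Z^*)\ge c\,\E\min(1,Z^2)\ge c\min(1,\tau^2),
$$
which proves (\ref{eq:cf}).

Let $\psi(\xi)=\E|\phi_A(\xi)|^2$, where $A$ is the leaf containing the origin, conditioned to be regular. We have shown that
\begin{equation}\label{eq:psi}
\min(1,\xi^TG\xi)\le C(1-\psi(\xi)),\qquad \psi(\xi)\ge\tfrac12\ \text{ if }\ \xi^TG\xi\le1 .
\end{equation}

{\em The forest.}
Let $\mu_\xi$, $\xi\in2\pi\mathbb Z^d$, be the Fourier coefficients of $\mu$. Let $h$ be a bounded function of a leaf that is unchanged by translation. The operator $\mu\mapsto\E[h(A_1(x))\mu_{A_1(x)}]$ commutes with translations, so it is a Fourier multiplier. Its quadratic form at $e^{i\xi^Tx}$ shows that the multiplier is
$$
\E\sum_Ah(A)\,|A|\,|\phi_A(\xi)|^2=\E\bigl[h(A_1(0))\,|\phi_{A_1(0)}(\xi)|^2\bigr].
$$
Take $h(A)=q_A$ and average (\ref{eq:Z}) over the trees. The resulting multiplier has modulus $\E[q_A(1-|\phi_A|^2)]\ge c(1-\psi)$, where $A=A_1(0)$. For $\hat\mu_{RF}$ the bias has multiplier of modulus $1-\E[q_A|\phi_A|^2]$, which is at least as large.

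Next take $h$ to be the indicator of regularity. This shows that $\E W$ is a convolution kernel with Fourier coefficients at least $\psi/2$. The variance bound in the proof of Theorem \ref{thm:bv}(c) does not use the shape of the leaves. By Jensen's inequality, both forests therefore have risk at least
\begin{equation}\label{eq:statlow}
c\sum_\xi(1-\psi(\xi))^2|\mu_\xi|^2+\frac cn\sum_\xi\psi(\xi)^2 .
\end{equation}

{\em The smoother.}
By Lemma \ref{lem:ll},
$$
R(\hat\mu_H)\le2\sum_\xi|1-\hat K(H\xi)|^2|\mu_\xi|^2+\frac C{n|H|},
$$
where $\hat K$ is the characteristic function of $K$. We have $|1-\hat K(H\xi)|\le2\min(1,\xi^TG\xi)$. By (\ref{eq:psi}), the first term is at most $C$ times the first term of (\ref{eq:statlow}).

The ellipsoid $\{\xi^TG\xi\le1\}$ has volume at least $c/|H|$. By averaging over translations, some translate of half this ellipsoid contains at least $c/|H|$ lattice points. Subtracting one of them from the others shows that the ellipsoid itself contains that many. By (\ref{eq:psi}), $1/|H|\le C\sum_\xi\psi(\xi)^2$. $\Box$

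\subsection*{A.5 Proofs of Theorems \ref{thm:sharp} and \ref{thm:oblique}}

\begin{lemma}\label{lem:low}
Let $X$ be uniform and let $Y=\mu(X)+N(0,1)$ with $1/4\le\mu\le3/4$. Fix $a,a'>0$ and let $0<\epsilon\le1$. Suppose that the window of $H$ at $x$ lies in the cube, and that
$$
n|H|\le a'\epsilon^{-2}\qquad\text{or}\qquad|\overline\mu_H(x)-\mu(x)|\ge a\epsilon .
$$
Then $\E(\hat\mu_H(x)-\mu(x))^2\ge c'\epsilon^2$, where $c'>0$ depends only on $a$, $a'$ and $d$.
\end{lemma}

{\sc Proof.}
We may increase $a'$. If $n|H|>a'\epsilon^{-2}$, Lemma \ref{lem:ll} gives a mean squared error of at least $a^2\epsilon^2/2-C\epsilon^2/a'$, which suffices when $a'$ is large.

Otherwise, with probability at least $1/2$, the window holds at most $Ca'\epsilon^{-2}$ points. Condition on such a design. If the fit is not unique, or if $H=0$, the error is at least $1/4$. If it is unique, the untruncated fit is Normal and its weights sum to one, so its variance is at least $\epsilon^2/(Ca')$. Whatever its mean, it misses $\mu(x)$ by half a standard deviation with probability at least $1/2$. Truncation cannot reduce an error to less than the minimum of that error and $1/4$. $\Box$

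\bigskip
{\sc Proof of Theorem \ref{thm:sharp}.}
{\em The forest.}
On a leaf of tree $j$, the other oscillation averages to zero because $N$ is even. The factor $(-1)^l$ has opposite signs on the two joined layers. By Taylor's theorem, the mean of $f$ over the leaf containing $x$ is
$$
F(z_l)+\frac\epsilon2F'(z_l)(-1)^l\rho(x_j)+O(\epsilon^2).
$$
This also holds on an unpaired end layer, because $F'(z_l)=O(\epsilon)$ there. The average over $j=1,2$ is $f(x)+O(\epsilon^2)$. Each leaf $A$ has volume at least $1/(NL)$, and its sample mean estimates $\mu_A$ with mean squared error at most $C/(n|A|)$. So $R(\hat\mu_{RF})\le C(\epsilon^4+NL/n)\le Cn^{-1/2}$.

\smallskip
{\em The smoother.}
For $u$ in layer $l$,
$$
f(u)=F(u_3)+\pi\epsilon\sin(\pi u_3)\,e(u)+O(\epsilon^2),\qquad
e(u)=\frac{u_3-z_l}{\epsilon}-\frac{(-1)^l}{4}\bigl(\rho(u_1)+\rho(u_2)\bigr).
$$
Let $\Omega$ be the set where $\rho(u_1)=\rho(u_2)=-(-1)^l$, extended to $\mathbb R^d$ by the same formulas with $l=\lfloor u_3/\epsilon\rfloor$. Then $|e|\le1$, and $e\le1/2$ outside $\Omega$. The points $x$ with $1/8\le x_3\le1/4$ and $e(x)\ge15/16$ have measure at least $c$. Fix such a point and an admissible $H$. We verify the hypothesis of Lemma \ref{lem:low}, which is immediate if $H=0$.

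Choose $\theta>0$, depending only on $d$, so that $\int|K(t+t')-K(t)|\,dt\le1/2$ whenever $\|t'\|\le\theta$. Consider the planar ellipse
$$
\mathcal O=\{y=(y_1,y_2,0,\ldots,0):\|H^{-1}y\|\le\theta\}.
$$

First suppose that $\mathcal O$ has area at most $4/N^2$. Every section of the window parallel to the first two axes has area at most that of the central section, which is at most $4/(\theta N)^2$. The window lies in the unit cube, so its volume obeys the same bound. Hence $n|H|\le Cn/N^2\le C\epsilon^{-2}$.

Otherwise, by Minkowski's theorem, $\mathcal O$ contains a nonzero point $y=(i,j,0,\ldots,0)/N$ with $i$ and $j$ integers. Dividing by their greatest common divisor, we may assume that one of them is odd. Then $\Omega$ and $\Omega+y$ are disjoint. Let $U$ have the distribution of $x+Ht$ with $t\sim K$. The probabilities that $U$ lies in these two sets differ by at most $1/2$. So $\P(U\in\Omega)\le3/4$ and $\E\,e(U)\le7/8$.

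Let $\Delta=U_3-x_3$, which is symmetric with $|\Delta|\le1/4$. Then $\E F(U_3)=F(x_3)\,\E\cos\pi\Delta\le F(x_3)-\E\Delta^2$. Therefore
$$
\E f(U)-f(x)\le-\E\Delta^2+\pi^2\epsilon\,\E|\Delta|+\pi\epsilon\sin(\pi x_3)\Bigl(\frac78-\frac{15}{16}\Bigr)+C\epsilon^2 .
$$
The first two terms sum to at most $C\epsilon^2$. So $\overline\mu_H(x)-\mu(x)\le-c\epsilon$ for large $n$.

In both cases Lemma \ref{lem:low} applies. Integrating over $x$ gives $R(\hat\mu_H)\ge c\epsilon^2\ge cn^{-1/4}$. $\Box$

\bigskip
{\sc Proof of Theorem \ref{thm:oblique}.}
{\em The forest.}
Fix $x=(v,w,z)\in[1/4,3/4]^d$ and let $A_S$ be its leaf. Since $S$ is skew-symmetric, $Q$ varies by at most $(k+1)\eta$ on $A_S$. So the bias given the design is at most $(k+1)\eta$ whenever some leaf is nonempty.

For each value $v'$ of the first block, the section of $A_S$ has volume at most $\eta^{k+1}$. Equality holds when $\|v'-v\|_\infty\le1/(8k(k+2))$, because $\|\beta\|_\infty\le k+2$ and so the section is not cut off by the cube. Hence $c\eta^{k+1}\le|A_S|\le\eta^{k+1}$.

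Let $\kappa(u)=\P_S(u\in A_S)$ for $u=(v',w',z')$. If $u\in A_S$ then $\|w'-w-S(v'-v)\|_\infty\le\eta$. Let $i$ maximize $|v'_i-v_i|$, and condition on the entries of $S$ outside row and column $i$. The $k-1$ coordinates of $S(v'-v)$ other than the $i$th are then independent and uniform on intervals of length $2\|v'-v\|_\infty$. So $\kappa(u)\le(\eta/\|v'-v\|_\infty)^{k-1}$, and
$$
\int\kappa^2=\E_S\int_{A_S}\kappa\le\eta^{k+1}\int_{[-1,1]^k}\frac{\eta^{k-1}}{\|y\|_\infty^{k-1}}\,dy\le C\eta^{2k}.
$$

Let $D=\P_S(A_S\text{ is nonempty})$. Since $n\eta^{k+1}\le1$, we have $\E D\ge cn\eta^{k+1}$. Replacing $X_i$ by $X_i'$ changes $D$ by at most $\kappa(X_i)+\kappa(X_i')$. The Efron--Stein inequality gives ${\rm Var}(D)\le Cn\eta^{2k}$. So $\P(D<\E D/2)\le C/(n\eta^2)$, and on this event the mean squared error given the design is bounded. Off this event, the weight of $Y_i$ is at most $2\kappa(X_i)/\E D$. The noise then contributes at most $4n\int\kappa^2/(\E D)^2\le C/(n\eta^2)$. This proves the upper bound.

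\smallskip
{\em The smoother.}
Let $\epsilon=n^{-1/(k+3)}$ and $g(y)=\frac12+\epsilon\cos(y/\epsilon)$. The points of $[1/4,3/4]^d$ with $\cos(Q(x)/\epsilon)\ge1/2$ have measure at least $c$. Fix such an $x$ and an admissible $H\neq0$, and let
$$
\Phi=\int K(t)\exp\{iQ(x+Ht)/\epsilon\}\,dt .
$$
If $|\Phi|\le1/4$ then $\mu(x)-\overline\mu_H(x)\ge\epsilon/4$.

Suppose that $|\Phi|>1/4$. We use the following van der Corput estimate (Stein and Wainger 2001, Proposition 2.1). Let $\chi$ be $C^1$ on the closed unit ball, and let $\mathcal P$ be a real polynomial of degree at most 2 whose nonconstant coefficients have absolute sum $\lambda$. Then $|\int_{\|t\|\le1}e^{i\mathcal P}\chi|\le C\lambda^{-1/2}\sup(|\chi|+\|\nabla\chi\|)$. Taking $\chi=K$ gives
$$
\|H\nabla Q(x)\|\le C\epsilon,\qquad\|H\,\nabla^2Q\,H\|\le C\epsilon .
$$
Let $\Psi=\nabla^2Q+\epsilon^{-1}\nabla Q(x)\nabla Q(x)^T$, so that $\|H\Psi H\|\le C\epsilon$. The last diagonal entry of $\Psi$ is $1/\epsilon$. Its Schur complement is the Hessian of $-v^Tw$, which has determinant $\pm1$. So $\det\Psi=\pm1/\epsilon$ and $|H|^2\le C\epsilon^{d+1}$. Hence $n|H|\le Cn\epsilon^{k+1}=C\epsilon^{-2}$.

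In both cases, and also when $H=0$, Lemma \ref{lem:low} applies. Therefore $R_0(\hat\mu_H)\ge c\epsilon^2=cn^{-4/(d+5)}$. $\Box$

\end{document}
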